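# Risk trading, nonconvexity and uplift in hydro-thermal electricity markets

Claude

*Autonomous unpublished manuscript*

**Abstract**

A risk-averse social plan is known to be a competitive equilibrium when agents have convex technologies, their nested coherent risk measures have intersecting polyhedral risk sets, and the market for risk is complete. We remove the convexity assumption, supposing instead that shortages can be met at a finite price. Consider $T$ stages and $N$ nonconvex agents, each able to alter its payoff in a stage by at most $b$. We show that the social plan is supported by market prices and side payments (uplift) totalling at most $bT\sqrt{N(CT+\log 2)/2}$, however many scenarios there are. Here $C$ is the largest Shannon capacity of the planner's one-step risk sets. A refined form of this bound is asymptotically exact in the worst case for every fixed polyhedral risk set other than a singleton, as $N\to\infty$ and $T/\log N\to\infty$. If also $T/N\to0$, the worst-case uplift is asymptotic to $\frac{\sqrt2}{3}b\sqrt{CN}\,T^{3/2}$, whereas a risk-neutral market needs only $O(bT\sqrt N)$. We also give a bound that is linear in $T$ for plant that can recover from past decisions in bounded time, such as thermal units with minimum up and down times.

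## 1 Introduction

Wholesale electricity markets rely on prices to coordinate plant owned by different firms. Where water is stored, this coordination extends over many periods of uncertain inflows, and firms differ in their attitudes to the resulting risk. A regulator assessing such a market needs to know whether any prices would lead price-taking firms to follow an efficient plan.

Philpott, Ferris and Wets [19, Theorem 11] give a positive answer for convex models on a scenario tree. Building on [13] and [20], they endow each agent with a dynamic coherent risk measure and allow trade in Arrow-Debreu securities. A plan that is optimal for the intersection of the agents' risk sets is then a competitive equilibrium. A two-stage converse appears in [11], and Ferris and Philpott [9] prove both multistage welfare theorems for strictly monotone risk measures.

These results need convexity to construct supporting prices. Thermal units, however, have start-up costs and minimum running times, turbines have forbidden operating zones, and investments are indivisible. An equilibrium may then fail to exist. The usual measure of this failure is *uplift*, the total payment needed to compensate agents for following the plan at the announced prices [12].

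In deterministic models uplift is a duality gap, which can be bounded using the Shapley-Folkman lemma [25, 1, 2]. Recent refinements include [16] and [15], and the gaps of different stochastic decompositions are compared in [6]. The Shapley-Folkman estimate grows with the number of market-clearing constraints. A scenario tree has one for each node, so the estimate is uninformative once there are more nodes than nonconvex agents. Independent randomization avoids this dependence when the aggregate cost is smooth [3], and gaps of order $\sqrt N$ are familiar in risk-neutral dynamic programs with shared information (see e.g. [4]).

Risk aversion creates a further difficulty. A polyhedral risk measure is not smooth, and its worst-case probabilities move towards the scenarios in which the indivisible decisions turn out badly. The likelihood ratios involved can grow exponentially with the horizon.

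In this paper we determine the worst-case size of this effect. We regard the extreme points of a risk set as the rows of a noisy channel. Its capacity limits the rate at which a worst-case inflow sequence can acquire information about the agents' decisions. With complete risk markets, intersecting polyhedral risk sets and a finite shortage price, this gives a welfare theorem for nonconvex agents of bounded size, with an explicit bound on uplift. The uplift is zero if all agents are convex. The channel coding theorem shows that the bound is asymptotically exact, including its constant, for every fixed non-singleton risk set, when $N$ is large and the horizon is long compared with $\log N$. We know of no earlier result of this kind for risk-averse markets.

Section 2 describes the social planning model, and section 3 introduces risk trading and identifies the least uplift. The main result, Theorem 10, is derived in section 4. Section 5 constructs markets that attain its first bound, and section 6 discusses the limits of the analysis. A probabilistic construction is deferred to the appendix.

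## 2 Multistage planning with nonconvex agents

Let $\mathcal N$ be a finite scenario tree with root $0$ and stages $0,\dots,T-1$, with all leaves in the last stage. Node $n$ has parent $n-$ and children $n+$. The subtree $\mathcal T(n)$ consists of $n$ and all its successors. We write $\langle\sigma,X\rangle=\sum_n\sigma(n)X(n)$. Products and inequalities of processes are taken node by node, and logarithms are natural.

Each agent $a$ in a finite set $\mathcal A$ has a risk set $\mathcal D_a(n)$ at each non-leaf node $n$. This is a polytope of probability distributions on $n+$.

**Assumption 1** *The social risk set $\mathcal D_s(n)=\bigcap_{a\in\mathcal A}\mathcal D_a(n)$ is nonempty at every non-leaf node.*

For $a\in\mathcal A\cup\{s\}$, the nested risk of a cost process $X$ (see [23]) is defined by $\rho_a^n(X)=X(n)$ at leaves, and otherwise by

$$\rho_a^n(X)=X(n)+\max_{\mu\in\mathcal D_a(n)}\sum_{m\in n+}\mu(m)\rho_a^m(X).$$

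Thus $\rho_a^n(X)$ is the largest expected total cost of a random path from $n$ whose transition probabilities are chosen from the risk sets. In particular $\rho_a=\rho_a^0$ is monotone and sublinear, and

$$\rho_a(X)=\max_{\sigma\in\mathcal Q_a}\langle\sigma,X\rangle,$$

where $\mathcal Q_a$ is the polytope of all $\sigma\ge0$ with $\sigma(0)=1$ and $(\sigma(m))_{m\in n+}\in\sigma(n)\mathcal D_a(n)$ at every non-leaf node. Under Assumption 1, $\mathcal Q_s=\bigcap_a\mathcal Q_a$.

A *policy* $y=(c,g)$ specifies a cost $c(n)$ and a net supply of energy $g(n)$ at every node. Agent $a$ chooses from a nonempty set $Y_a$ of policies, which incorporates its inflows, storage and operating constraints. We call the agent *convex* if for every $(\bar c,\bar g)\in\operatorname{conv}Y_a$ there is a dominating policy $(c,g)\in Y_a$, meaning that $c\le\bar c$ and $g\ge\bar g$. The agents of [19] are convex, since they have convex costs, concave production functions and polyhedral constraints.

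We allow a set $\mathcal B$ of $N$ agents to be nonconvex, and suppose that the rest are convex. The social planning problem is

$$\text{SP:}\quad\min\ \rho_s\Big(\sum_a c_a\Big)\quad\text{s.t.}\quad\sum_a g_a\ge0,\qquad(c_a,g_a)\in Y_a,\ a\in\mathcal A.$$

Let $v$ be its value, and let $\bar v$ be the infimum obtained when each $Y_a$ is replaced by $\operatorname{conv}Y_a$.

**Assumption 2** *SP has an optimal solution, and there are constants $L,b>0$ with the following properties.*

*(a) There is a balancing agent $o\notin\mathcal B$ with $Y_o=\{(c,g):c\ge L\max\{g,0\}\}$.*

*(b) For every $a\in\mathcal B$, $n\in\mathcal N$ and $\pi\in\{0,L\}$, the values of $c(n)-\pi g(n)$ over $Y_a$ lie in an interval of length $b$.*

The balancing agent meets shortages at price $L$ and disposes of surplus freely. It can be given the whole simplex as its risk set, in which case it does not affect $\mathcal D_s$. A plant with output in $[0,g_{\max}]$ and stage cost in $[0,c_{\max}]$ satisfies (b) with $b=c_{\max}+Lg_{\max}$.

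One of our bounds depends on how long a decision remains binding.

**Definition 3** *Let $\ell\ge1$ be an integer. Agent $a$ has recovery time $\ell$ if, for every node $n$ and all $y,y'\in Y_a$, there is a finitely valued random policy $y''\in Y_a$ that equals $y$ outside $\mathcal T(n)$ and satisfies*

$$\mathbb P\big(y''=y'\text{ on }\mathcal T(m)\big)\ge\tfrac12$$

*for each $m\in\mathcal T(n)$ lying exactly $\ell$ stages after $n$.*

Every agent has recovery time $T$, since there is then no such $m$.

**Example 1** Consider a thermal unit that is on or off at each node, and when on produces any amount in a given set. It has a running cost, a fixed start-up cost, and minimum up and down times of at most $U$ stages. Starting at $n$, let it keep its inherited state for $U$ stages, then choose on or off by a fair coin and hold that state for $U$ more stages. Let $m$ be a node $2U$ stages after $n$. With probability $1/2$ the unit's state at $m-$ is the same as under $y'$. The unit is by then free to switch, so in this event it can copy $y'$ throughout $\mathcal T(m)$ at the same costs. Otherwise it keeps its state. The unit therefore has recovery time $2U$.

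## 3 Risk trading and uplift

Let $\pi(n)\ge0$ be the energy price at $n$. Let $\mu(m)\ge0$ be the price at $m-$ of a security that pays 1 at $m$, and define $\sigma(0)=1$ and $\sigma(m)=\sigma(m-)\mu(m)$. An agent's holdings form a process $W$ with $W(0)=0$. In our notation the agent problem of [19] is

$$\text{SPM}(a):\quad\min_{(c,g)\in Y_a,\ W}\ \Phi_a(c,g,W)=\rho_a(c-\pi g-W)+\langle\sigma,W\rangle.$$

**Definition 4** *A market outcome consists of prices $(\pi,\mu)$, policies $(c_a,g_a)\in Y_a$ and holdings $W_a$ such that*

$$0\le\sum_a g_a(n)\perp\pi(n)\ge0,\qquad n\in\mathcal N,\tag{1}$$

$$0\le-\sum_a W_a(n)\perp\mu(n)\ge0,\qquad n\ne0.\tag{2}$$

*Its uplift is $\sum_a\big[\Phi_a(c_a,g_a,W_a)-\inf\mathrm{SPM}(a)\big]$. We denote by $\Gamma$ the infimum of the uplift over all market outcomes.*

Paying each agent its term in this sum at the root, on condition that it follows the outcome, removes all gains from physical and financial deviations. An outcome with zero uplift is a multistage risk-trading equilibrium in the sense of [19, Definition 10].

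The next two lemmas combine the risk-sharing argument of [13, 19, 9] with the relation between uplift and duality in [12]. Define

$$d(\pi,\sigma)=\sum_a\ \inf_{(c,g)\in Y_a}\langle\sigma,c-\pi g\rangle.$$

**Lemma 5** *Suppose Assumption 1, and fix prices and policies satisfying (1). If $\sigma\notin\mathcal Q_s$ then the uplift is infinite. Otherwise its minimum over holdings satisfying (2) is attained and equals*

$$\rho_s\Big(\sum_a c_a\Big)-d(\pi,\sigma).$$

**Proof.** Put $Z_a=c_a-\pi g_a$. If $\sigma\notin\mathcal Q_a$ for some $a$, separation gives $X$ with $\rho_a(X)<\langle\sigma,X\rangle$. A change in $X(0)$ affects both sides equally, so we may take $X(0)=0$. For $\kappa>0$,

$$\Phi_a(c_a,g_a,-\kappa X)\le\rho_a(Z_a)+\kappa\big(\rho_a(X)-\langle\sigma,X\rangle\big),$$

so SPM$(a)$ is unbounded.

Now suppose $\sigma\in\mathcal Q_s$. Then $\Phi_a(c,g,W)\ge\langle\sigma,c-\pi g\rangle$, with equality if $W=c-\pi g$ away from the root. Hence $\sum_a\inf\mathrm{SPM}(a)=d(\pi,\sigma)$. Conditions (1) and (2) give $\sum_aZ_a=\sum_ac_a$ and $\langle\sigma,\sum_aW_a\rangle=0$. Since $\rho_a\ge\rho_s$ and $\sum_aW_a\le0$,

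$$\sum_a\Phi_a=\sum_a\rho_a(Z_a-W_a)\ge\rho_s\Big(\sum_ac_a\Big).$$

It remains to attain equality. Polyhedral duality [21, Theorem 20.1] applied to $\mathcal Q_s=\bigcap_a\mathcal Q_a$ gives

$$\rho_s(X)=\min\Big\{\sum_a\rho_a(X_a):\sum_aX_a=X\Big\}.$$

Take a minimizer for $X=\sum_aZ_a$. Transfers at the root do not change $\sum_a\rho_a(X_a)$, so we may assume $X_a(0)=Z_a(0)$. The holdings $W_a=Z_a-X_a$ sum to zero and give equality. ■

In the convex setting of [19], the Lagrange multipliers of SP give $d(\pi,\sigma)=v$. Lemma 5 then yields zero uplift, which is Theorem 11 of that paper.

**Lemma 6** *Under Assumptions 1 and 2, $\Gamma=v-\bar v\le bNT$. Every solution of SP, with any surplus assigned to the balancing agent, belongs to an outcome with uplift $\Gamma$ and $0\le\pi\le L$. Every outcome with uplift $\varepsilon$ satisfies $\rho_s(\sum_ac_a)\le v+\varepsilon-\Gamma$.*

**Proof.** For policies $y=(y_a)_{a\ne o}$ define

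$$f(y)(n)=\max_{\pi\in\{0,L\}}\sum_{a\ne o}\big(c_a(n)-\pi g_a(n)\big).$$

Eliminating the balancing agent shows that $v$ and $\bar v$ are the infima of $\rho_s(f(y))$ over $\prod_{a\ne o}Y_a$ and $\prod_{a\ne o}\operatorname{conv}Y_a$ respectively. Given a point of the second set, assign dominating policies to the convex agents and arbitrary policies to those in $\mathcal B$. This increases $f$ by at most $bN$ at each node, so $v\le\bar v+bNT$.

Next,

$$\rho_s(f(y))=\max_{\sigma\in\mathcal Q_s,\ 0\le\nu\le L\sigma}\ \sum_{a\ne o}\big(\langle\sigma,c_a\rangle-\langle\nu,g_a\rangle\big).$$

The function is bilinear and the maximum is over a compact convex set. By the minimax theorem [24], some $(\sigma,\nu)$ in this set satisfies

$$\bar v=\sum_{a\ne o}\ \inf_{(c,g)\in Y_a}\big(\langle\sigma,c\rangle-\langle\nu,g\rangle\big).$$

Where $\sigma(n)>0$, put $\pi(n)=\nu(n)/\sigma(n)$ and $\mu(m)=\sigma(m)/\sigma(n)$ for $m\in n+$. Elsewhere put $\pi(n)=0$ and choose security prices from $\mathcal D_s(n)$. The balancing agent contributes zero to $d$ because $0\le\pi\le L$, so $d(\pi,\sigma)=\bar v$. A solution of SP without surplus satisfies (1), and Lemma 5 gives holdings with uplift $v-\bar v$.

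Conversely, $d(\pi,\sigma)\le\bar v$ for all $\pi\ge0$ and $\sigma\in\mathcal Q_s$, by weak duality. So by Lemma 5 every outcome has uplift at least $\rho_s(\sum_ac_a)-\bar v\ge v-\bar v$. This proves the remaining assertions. ■

## 4 Approximate equilibrium with polyhedral risk sets

We now bound $v-\bar v$ under Assumptions 1 and 2. Let $\mathrm{KL}(\mu\|\gamma)=\sum_m\mu(m)\log(\mu(m)/\gamma(m))$. The *capacity* of a risk set $\mathcal D$ is

$$\operatorname{cap}(\mathcal D)=\min_\gamma\max_{\mu\in\mathcal D}\mathrm{KL}(\mu\|\gamma),$$

where $\gamma$ ranges over all probability distributions. The maximum is attained at an extreme point. By [5, Theorem 13.1.1], $\operatorname{cap}(\mathcal D)$ is therefore the Shannon capacity of the channel that takes an extreme point of $\mathcal D$ as input and returns a sample from it. It vanishes exactly when $\mathcal D$ is a singleton. We put

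$$C=\max_n\operatorname{cap}(\mathcal D_s(n)).$$

**Example 2** Suppose that some agent uses $(1-\lambda)\mathbb E+\lambda\mathrm{AVaR}_{1-\alpha}$ at every node. The densities in its risk set have mean 1 and lie between $1-\lambda$ and $u=1-\lambda+\lambda/\alpha$. Convexity of $x\log x$ gives

$$C\le\alpha u\log u+(1-\alpha)(1-\lambda)\log(1-\lambda),$$

regardless of the branching of the tree and the preferences of other agents. The values $\lambda=0.2$ and $\alpha=0.1$ used in [19] give $C<0.13$.

The exact bound involves the functions

$$\varphi(\theta)=\max_{0\le p\le1}\big\{\log(1-p+pe^\theta)-p\theta\big\},\qquad\psi(r)=\inf_{\theta>0}\frac{r+\varphi(\theta)}{\theta}\quad(r\ge0).$$

If $Z$ takes values in an interval of length $b$ and $\eta>0$, convexity of the exponential and Hoeffding's lemma [14] give

$$\log\mathbb Ee^{\eta(Z-\mathbb EZ)}\le\varphi(\eta b)\le\eta^2b^2/8.\tag{3}$$

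The function $\psi$ is nondecreasing and concave, and

$$\max\Big\{1-e^{-r},\ \tfrac12\min\{1,\sqrt r\}\Big\}\le\psi(r)\le\min\big\{1,\sqrt{r/2}\big\},\qquad\psi(r)\sim\sqrt{r/2}\ \text{ as }r\to0.\tag{4}$$

The upper bounds follow from $\varphi(\theta)\le\min\{\theta,\theta^2/8\}$. For the rest, let $\mathrm{kl}(q\|p)$ be the divergence between Bernoulli laws. Jensen's inequality gives $\theta q-\mathrm{kl}(q\|p)\le\log(1-p+pe^\theta)$, so $\psi(r)\ge q-p$ whenever $\mathrm{kl}(q\|p)\le r$. Now take $(p,q)=(e^{-r},1)$ or $(p,q)=(\frac12,\frac12+\delta)$. In the second case the divergence is at most $4\delta^2$ and is asymptotic to $2\delta^2$.

Let $\Xi$ be a finitely valued random element. A path $n_0,n_1,\dots$ from a fixed node is *steered by* $\Xi$ if, conditional on $\Xi$, it leaves each node $m$ according to a distribution in $\mathcal D_s(m)$. These distributions may depend on $\Xi$. The following is a version of the information bounds on selection bias in [22, 26].

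**Lemma 7** *For a path steered by $\Xi$, any real function $G$ and any $\eta>0$,*

$$\eta\,\mathbb EG(\Xi,n_t)\le Ct+\max_m\log\mathbb Ee^{\eta G(\Xi,m)},$$

*where $m$ ranges over the nodes of $\mathcal T(n_0)$ lying $t$ stages after $n_0$.*

**Proof.** Let $\gamma_m$ attain the minimum defining $\operatorname{cap}(\mathcal D_s(m))$. Let $P$ be the law of $(\Xi,n_1,\dots,n_t)$. Let $R$ be the law under which $\Xi$ has the same distribution and the path, independently of $\Xi$, uses the transitions $\gamma_m$. Then $\mathbb E_P\log(P/R)$ is a sum of $t$ expected one-step divergences, so it is at most $Ct$. By Jensen's inequality,

$$\mathbb E_P\big[\eta G-\log(P/R)\big]\le\log\mathbb E_Re^{\eta G}\le\max_m\log\mathbb Ee^{\eta G(\Xi,m)}.\qquad■$$

Suppose $N\ge1$, and fix $\bar y_a=(\bar c_a,\bar g_a)\in\operatorname{conv}Y_a$ for $a\ne o$. For $y\in\mathcal Y=\prod_{a\in\mathcal B}Y_a$ define the excess cost

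$$X_y(n)=\max_{\pi\in\{0,L\}}\sum_{a\in\mathcal B}\big[c_a(n)-\bar c_a(n)-\pi(g_a(n)-\bar g_a(n))\big].$$

We have $|X_y(n)|\le bN$, and changing one agent's policy changes $X_y(n)$ by at most $b$. Giving the convex agents dominating policies and using subadditivity shows that

$$v\le\rho_s(f(\bar y))+\inf_{y\in\mathcal Y}\rho_s(X_y).\tag{5}$$

As in [3], we round $\bar y$ at random. Let $H=(H_a)_{a\in\mathcal B}$ have independent, finitely valued components $H_a\in Y_a$ with means $\bar y_a$.

**Lemma 8** *If $H$ is a function of $\Xi$, then every path steered by $\Xi$ satisfies*

$$\mathbb EX_H(n_t)\le bN\psi\Big(\frac{Ct+\log2}{N}\Big).\tag{6}$$

*Consequently $\inf_y\rho_s(X_y)\le bN\sum_{t=0}^{T-1}\psi\big((Ct+\log2)/N\big)$.*

**Proof.** For fixed $m$, $X_H(m)$ is the maximum of two sums of $N$ independent centred variables. By (3), $\mathbb Ee^{\eta X_H(m)}\le2e^{N\varphi(\eta b)}$. Applying Lemma 7 and minimizing over $\eta$ gives (6).

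For each value of $H$, choose transitions that attain $\rho_s(X_H)$. This defines a path from the root, steered by $H$, with $\mathbb E\rho_s(X_H)=\sum_t\mathbb EX_H(n_t)$. The second assertion follows. ■

The bound (6) grows with $t$ because information about $H$ accumulates along the path. If agents can recover, the planner can counter this by revising a few policies every $\ell$ stages. The idea is suggested by Marton's transportation inequality [17]. We use it in the dual form of McDiarmid's inequality [18]: if a function $V$ of $N$ independent variables changes by at most $\beta$ when one variable changes, then

$$\log\mathbb Ee^{\eta(V-\mathbb EV)}\le\eta^2\beta^2N/8.\tag{7}$$

**Lemma 9** *If every agent in $\mathcal B$ has recovery time $\ell$, then*

$$\inf_y\rho_s(X_y)\le bT\sqrt{8N(C\ell+\log2)}.$$

**Proof.** Put $\beta=2b\ell$ and $B=b\sqrt{N(C\ell+\log2)/2}$. By (4), the right side of (6) is at most $B$ for $t\le\ell$. For $y,h\in\mathcal Y$, let $z_n(y,h)$ count the agents for which $y_a$ and $h_a$ differ somewhere on $\mathcal T(n)$. Define

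$$F_n(y)=\inf\{\rho_s^n(X_{y'}):y'\in\mathcal Y,\ y'=y\text{ outside }\mathcal T(n)\},$$

$$V_n(h)=\sup_{y\in\mathcal Y}\{F_n(y)-\beta z_n(y,h)\}.$$

These quantities are finite, and changing one component of $h$ changes $V_n(h)$ by at most $\beta$. Let $u_k$ be the largest value of $\mathbb EV_n(H)$ over nodes $n$ in stage $k\ell$. Since $V_0(h)\ge F_0(h)=\inf_y\rho_s(X_y)$, it suffices to bound $u_0$.

Fix $n$ in stage $k\ell$. If $(k+1)\ell\ge T$, at most $\ell$ stages remain, so

$$F_n(y)\le\rho_s^n(X_y)\le\rho_s^n(X_h)+b\ell z_n(y,h).$$

Hence $V_n(h)\le\rho_s^n(X_h)$. Applying (6) to the worst-case transitions gives

$$u_k\le(T-k\ell)B.\tag{8}$$

Now suppose $(k+1)\ell<T$, and let $\varepsilon>0$. For each value $h$ of $H$ choose $y(h)$ such that

$$V_n(h)\le F_n(y(h))-\beta z(h)+\varepsilon,\qquad z(h)=z_n(y(h),h).$$

Conditional on $H=h$, let each of the $z(h)$ agents counted here independently draw the random policy of Definition 3 at $n$, leading from $y_a(h)$ towards $h_a$. The other agents keep $y_a(h)$. Call the resulting vector $H'$. It equals $y(H)$ outside $\mathcal T(n)$, and

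$$X_{H'}\le X_H+bz(H)\quad\text{on }\mathcal T(n).$$

Fix a value $(h,h')$ of $(H,H')$, and take in turn the nodes $m\in\mathcal T(n)$ in stage $(k+1)\ell$. Starting from $h'$, the definitions of $F_m$ and $V_m$ let us alter the current policies on $\mathcal T(m)$ alone, so that the excess cost has risk at $m$ no greater than

$$V_m(h)+\beta z_m(h',h)+\varepsilon.$$

These subtrees are disjoint. So earlier alterations do not change $z_m$, and later ones do not change the risk at $m$.

The final policies are feasible in the definition of $F_n(y(h))$, and they agree with $h'$ in the first $\ell$ stages of $\mathcal T(n)$. Their worst-case transitions define a path from $n$ steered by $\Xi=(H,H')$. Since $b\ell-\beta=-\beta/2$, we obtain

$$\mathbb EV_n(H)\le2\varepsilon+\sum_{t=0}^{\ell-1}\mathbb EX_H(n_t)+\mathbb EG(\Xi,n_\ell),\tag{9}$$

where

$$G(\Xi,m)=V_m(H)+\beta\big(z_m(H',H)-z(H)/2\big).$$

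For fixed $m$ and conditional on $H$, the count $z_m(H',H)$ is a sum of $z(H)\le N$ independent indicators, each with mean at most $1/2$. Applying (3) conditionally, and then (7) to $V_m(H)$, gives

$$\log\mathbb Ee^{\eta G(\Xi,m)}\le\eta u_{k+1}+\eta^2\beta^2N/4.$$

By Lemma 7 and minimization over $\eta$, the last term of (9) is at most $u_{k+1}+\beta\sqrt{NC\ell}$. Using (6) and letting $\varepsilon\to0$, we have

$$u_k\le u_{k+1}+\ell B+2b\ell\sqrt{NC\ell}.$$

Together with (8), this yields $u_0\le TB+2bT\sqrt{NC\ell}$. The result follows because $2+1/\sqrt2<\sqrt8$. ■

**Theorem 10** *Suppose Assumptions 1 and 2. Every solution of SP, with any surplus assigned to the balancing agent, belongs to a market outcome whose energy prices lie in $[0,L]$ and whose uplift takes the least possible value $\Gamma$. If $N=0$, this outcome is a multistage risk-trading equilibrium. If $N\ge1$, then*

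$$\Gamma\le bN\sum_{t=0}^{T-1}\psi\Big(\frac{Ct+\log2}{N}\Big)\le b\sum_{t=0}^{T-1}\sqrt{\frac{N(Ct+\log2)}{2}}.\tag{10}$$

*If every agent in $\mathcal B$ has recovery time $\ell$, then also*

$$\Gamma\le bT\sqrt{8N(C\ell+\log2)}.\tag{11}$$

*Conversely, the policies in any market outcome with uplift $\Gamma+\varepsilon$ are $\varepsilon$-optimal for SP.*

**Proof.** The bounds in Lemmas 8 and 9 do not depend on $\bar y$. Inserting them in (5) and taking the infimum over $\bar y$ bounds $v-\bar v$. The assertions now follow from Lemma 6 and (4). ■

Theorem 10 requires no constraint qualification, and the risk sets may contain zero probabilities. For a fleet of the thermal units in Example 1, it gives an uplift per unit and per stage of $O\big(b\sqrt{(1+CU)/N}\big)$, uniformly over all horizons and scenario trees.

On a small tree the bounds can be improved. The function $f$ depends only on the sum of the policies, which lies in $\mathbb R^{2|\mathcal N|}$. By the Shapley-Folkman lemma [25], we may assume in (5) that $\bar y_a\in Y_a$ for all but $2|\mathcal N|$ agents, and round only those. So $N$ can be replaced by $\min\{N,2|\mathcal N|\}$ in (10) and (11). Some condition relating $T$ to $\log N$ is therefore needed for these bounds to be attained.

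## 5 Worst-case examples

Fix $b>0$ and a polytope $\mathcal D$ of distributions on $M$ outcomes, with capacity $C>0$. Consider the $T$-stage tree in which every non-leaf node has $M$ children and social risk set $\mathcal D$. Let $\Gamma_{\mathcal D}(N,T,\ell)$ be the supremum of $\Gamma$ over markets on this tree that satisfy Assumption 2 and have $N$ agents in $\mathcal B$, each with recovery time $\ell$. Taking $\ell=T$ places no restriction on recovery.

Our examples have $N$ run-of-river plants, each of which must commit to one of $S$ streams. An *inflow pattern* is an array $\xi\in\{0,1\}^{N\times S}$, where $\xi(a,j)=1$ means that stream $j$ of plant $a$ is dry. The following lemma, proved in Appendix A, supplies patterns that penalize every possible set of commitments.

**Lemma 11** *Fix an integer $k\ge4$. Let $N\to\infty$, and let $\Delta\in(0,1]$ vary so that $N\Delta/\log N\to\infty$. Put $S=N^2$ and $K=\lceil e^{(1+1/k)N\Delta}\rceil$. For all large $N$ there are numbers $p_1,\dots,p_{k-1}$ and patterns $\xi^w$, indexed by the words $w$ of lengths $1,\dots,k-1$ over $\{1,\dots,K\}$, with the following properties.*

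*(a) If $w$ has length $i$, then $S^{-1}\sum_{a,j}\xi^w(a,j)\le Np_i+\sqrt N$.*

*(b) For every choice of streams $(j_1,\dots,j_N)$ there is a word of length $k-1$ whose prefix $w$ of each length $i$ satisfies*

$$\sum_a\xi^w(a,j_a)\ge Np_i+N\psi(i\Delta)-\sqrt{kN}.$$

We also use the channel coding theorem in the following form [10, Section 5.6]. For each $0<R<C$ there is $E>0$ such that, for every $\tau$, one can encode $\lceil e^{R\tau}\rceil$ messages as sequences of $\tau$ extreme points of $\mathcal D$ with the following property. A decoder that observes one independent sample from each point of the sequence recovers every message with error probability at most $4e^{-E\tau}$.

**Theorem 12** *Let $\mathcal D$ be any fixed risk polytope other than a singleton. Suppose that $N\to\infty$, $\ell/\log N\to\infty$, and $T$ is a multiple of $\ell$. Then*

$$\Gamma_{\mathcal D}(N,T,\ell)\ge(1-o(1))\,\frac T\ell\,bN\int_0^\ell\psi(Ct/N)\,dt.$$

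*This holds even if we consider only markets that have an exact equilibrium whenever the social risk sets are replaced by singletons.*

**Proof.** Fix $k\ge4$ and set

$$\tau=\lfloor\ell/k\rfloor,\qquad\Delta=\min\{(1-1/k)C\tau/N,\ 1\}.$$

Then $N\Delta/\log N\to\infty$, so Lemma 11 applies. We have $K\le\lceil e^{R\tau}\rceil$ with $R=(1-k^{-2})C$. Hence there is a code of length $\tau$ for $K$ messages whose maximal error probability $\varepsilon$ satisfies $N\varepsilon\to0$.

*The market.* Divide the horizon into blocks of $\ell$ stages. At each node that starts a block, each plant chooses a stream for that block. It has no costs, and produces 1 if that stream is wet and 0 if it is dry. A consumer has fixed demand $N$ and no costs. We take $L=b$, and give all agents the risk set $\mathcal D$. Assumption 2 holds. A plant can copy any other policy from the next start of a block, so it has recovery time $\ell$.

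To define the inflows, consider a node $t$ stages after the start of its block, where $i\tau\le t<(i+1)\tau$ and $1\le i\le k-1$. Split the first $i\tau$ transitions of the block into $i$ groups of length $\tau$, and decode each group. This gives a word $w$ of length $i$, and the node has pattern $\xi^w$. At all other nodes every stream is wet.

Total output never exceeds demand, so $f=b(N-\sum_{a\in\mathcal B}g_a)$ is affine in the policies. With singleton risk sets $\rho_s$ is linear, and then $v=\bar v$. This proves the last assertion.

*The relaxed value.* Let each plant mix uniformly over its streams. By Lemma 11(a),

$$\bar v\le\frac T\ell\,b\tau\sum_{i=1}^{k-1}\big(Np_i+\sqrt N\big).$$

*The value of SP.* Take any policies for the plants. At each node that starts a block, select the word given by Lemma 11(b) for the streams chosen there. Encode its letters in succession, and use the resulting extreme points as transition probabilities for the next $(k-1)\tau$ steps. Use arbitrary points of $\mathcal D$ for the other transitions. All letters are decoded correctly with probability at least $1-k\varepsilon$. The number of plants with dry streams always lies between 0 and $N$, so

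$$v\ge\frac T\ell\,b\tau\sum_{i=1}^{k-1}\big(Np_i+N\psi(i\Delta)-\sqrt{kN}-kN\varepsilon\big).$$

By (4), $N\psi(i\Delta)\ge\frac12\sqrt N\sqrt{N\Delta}$, which dominates the error terms. Subtracting the two estimates gives

$$\Gamma\ge(1-o(1))\,\frac T\ell\,bN\,\tau\sum_{i=1}^{k-1}\psi(i\Delta).\tag{12}$$

*Comparison with the integral.* Write $I=\int_0^\ell\psi(Ct/N)\,dt$. If $\Delta=1$, then (4) gives $\sum_i\psi(i)\ge k-2$ and $I\le\ell$. Otherwise we use monotonicity, and the inequality $\psi(\kappa r)\ge\kappa\psi(r)$ for $0\le\kappa\le1$, to obtain

$$\tau\sum_{i=1}^{k-1}\psi(i\Delta)\ge\int_0^{(k-1)\tau}\psi\big((1-1/k)Ct/N\big)\,dt\ge\Big(1-\frac1k\Big)\Big(\frac{(k-1)\tau}{\ell}\Big)^2I.$$

In both cases $\tau\sum_i\psi(i\Delta)\ge(1-3/k-o(1))I$. As $k$ is arbitrary, the theorem follows from (12). ■

**Corollary 13** *Let $\mathcal D$ be any fixed risk polytope other than a singleton, and let $N\to\infty$.*

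*(a) If $T/\log N\to\infty$, the first bound in (10) is asymptotically exact, and*

$$\Gamma_{\mathcal D}(N,T,T)\sim bN\int_0^T\psi(Ct/N)\,dt.$$

*If also $T/N\to0$, then*

$$\Gamma_{\mathcal D}(N,T,T)\sim\frac{\sqrt2}{3}\,b\sqrt{CN}\,T^{3/2}.$$

*(b) If $\ell/\log N\to\infty$, $\ell/N\to0$ and $T$ is a multiple of $\ell$, then*

$$\frac{\sqrt2}{3}-o(1)\le\frac{\Gamma_{\mathcal D}(N,T,\ell)}{bT\sqrt{CN\ell}}\le\sqrt8+o(1).$$

**Proof.** Put $t_0=(\log2)/C$. By monotonicity and concavity,

$$\sum_{t=0}^{T-1}\psi\Big(\frac{C(t+t_0)}N\Big)\le\int_0^{T+t_0}\psi(Ct/N)\,dt\le\Big(1+\frac{t_0}T\Big)^2\int_0^T\psi(Ct/N)\,dt.$$

Together with Theorem 12 for $\ell=T$, this gives the first formula. The others follow from Theorem 12, (11) and $\psi(r)\sim\sqrt{r/2}$. ■

## 6 Conclusions

With complete risk markets, intersecting polyhedral risk sets and a finite shortage price, the correspondence between risk-averse planning and competition holds approximately for nonconvex agents of bounded size. In large markets with horizons long compared with $\log N$, the leading term of the worst-case uplift depends on a fixed non-singleton social risk set only through its capacity.

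Risk aversion changes the order of this uplift. If one agent is risk neutral, then $C=0$ and (10) gives $\Gamma\le bT\sqrt{N(\log2)/2}$. For any fixed non-singleton risk set, irreversible decisions can require uplift of order $b\sqrt{CN}\,T^{3/2}$ when $\log N\ll T\ll N$. This happens even in markets that have an exact equilibrium under risk neutrality. A bounded recovery time restores a bound that is linear in the horizon.

The analysis has some limits. The inflows in section 5 are designed to be unfavourable, and $b$ involves the shortage price, so uplift in a real system may be much smaller than our bounds. We have not given an efficient method for computing the plan or its prices. The constants in Corollary 13(b) differ by a factor of six, and we have not determined the worst case when the horizon or the recovery time is $O(\log N)$.

## A Construction of the inflow patterns

We prove Lemma 11 with a random code of the successive-refinement type introduced in [7]. The Bernoulli pairs that we use are the extremal pairs for the sharp form of Pinsker's inequality [8]. Constants implied by $O(\cdot)$ depend only on $k$.

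**Parameters** For $\theta>0$ define

$$\lambda^-=\frac{\theta}{e^\theta-1},\qquad\lambda^+=e^\theta\lambda^-=\lambda^-+\theta,\qquad p=\frac{1-\lambda^-}{\theta},\qquad q=p\lambda^+.$$

Since $1/\lambda^\mp=\int_0^1e^{\pm\theta x}dx$, the function $\lambda^-$ decreases strictly from 1 and $\lambda^+$ increases strictly from 1. We have $p\lambda^++(1-p)\lambda^-=1$, so $0<p<q<1$ and $1-p+pe^\theta=1/\lambda^-$. Differentiation shows that $p$ attains the maximum defining $\varphi(\theta)$. Writing $r(\theta)=\mathrm{kl}(q\|p)$, we obtain

$$\varphi(\theta)=-\log\lambda^--p\theta,\qquad r(\theta)=q\theta+\log\lambda^-,$$

and hence

$$\theta p(1-p)=q-p=\frac{r(\theta)+\varphi(\theta)}{\theta}\ge\psi(r(\theta)).\tag{13}$$

The function $r$ is continuous, tends to 0 as $\theta\to0$, and equals $\log\theta+o(1)$ as $\theta\to\infty$. For $1\le i\le k-1$, let $\theta_i$ be the smallest solution of $r(\theta)=i\Delta$, and let $\lambda_i^\pm,p_i,q_i$ be the corresponding values. The $\theta_i$ are increasing. Since $i\Delta\le k$, they lie in a bounded interval depending only on $k$. On this interval $p(1-p)$ is bounded away from zero, because $p\to1/2$ as $\theta\to0$. Pinsker's inequality $r\ge2(q-p)^2$ and (13) now give

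$$\theta_i=O(\sqrt\Delta).\tag{14}$$

**A Markov chain** Let $\Lambda_0=1$, and let $\Lambda_i\in\{\lambda_i^-,\lambda_i^+\}$ have transition probabilities

$$\mathbb P(\Lambda_i=\lambda_i^+\mid\Lambda_{i-1})=\frac{\Lambda_{i-1}-\lambda_i^-}{\lambda_i^+-\lambda_i^-}.$$

These lie in $(0,1)$ by the monotonicity of $\lambda^\pm$. The chain is a martingale, so $\mathbb P(\Lambda_i=\lambda_i^+)=p_i$.

Take $N$ independent copies, and let $D_i$ count those in state $\lambda_i^+$ at step $i$. By symmetry, the law of $D_i$ given the past of all the copies depends only on $D_{i-1}$. The product of the copies is the positive martingale $M_i(D_i)$, where $M_0=1$ and

$$\log M_i(x)=\theta_ix+N\log\lambda_i^-=Ni\Delta+\theta_i(x-Nq_i).\tag{15}$$

Let $\mathbb Q$ have density $M_{k-1}(D_{k-1})$ with respect to $\mathbb P$. Under $\mathbb Q$, each $D_i$ is binomial with parameters $N$ and $q_i$. By Chebyshev's inequality, with $\mathbb Q$-probability at least $3/4$ every $D_i$ is within $\sqrt{kN}$ of $Nq_i$. There are at most $(N+1)^{k-1}$ sequences of counts. So there are integers $x_i$ with $|x_i-Nq_i|\le\sqrt{kN}$ such that the events $E_i=\{D_1=x_1,\dots,D_i=x_i\}$ all satisfy

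$$\mathbb Q(E_i)\ge(N+1)^{-k}.$$

Let $P_i=\mathbb P(E_i\mid E_{i-1})$, where $E_0$ is the sure event. Since $\mathbb Q(E_i)=M_i(x_i)\mathbb P(E_i)$,

$$P_i\ge(N+1)^{-k}\,\frac{M_{i-1}(x_{i-1})}{M_i(x_i)}.$$

By (14) and (15),

$$\log(KP_i)\ge\frac{N\Delta}k-k\log(N+1)-O(\sqrt{N\Delta}).$$

As $N\Delta/\log N\to\infty$, it follows that $KP_i\ge N^2$ for all $i$ when $N$ is large.

**The patterns** Independently for each pair $(a,j)$, run the chain down the tree of words. The empty word has state 1. Given the state at a word, its $K$ extensions make independent transitions. For $w$ of length $i$, set $\xi^w(a,j)=1$ exactly when the state at $w$ is $\lambda_i^+$.

The $NS$ entries of $\xi^w$ are independent Bernoulli variables with mean $p_i$. By Hoeffding's inequality, property (a) fails for this word with probability at most $e^{-2S}$. For large $N$ there are at most $K^k\le e^{2kN}$ words. So (a) fails somewhere with probability at most $e^{2kN-2N^2}$.

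Now fix streams $(j_1,\dots,j_N)$. Build a word letter by letter, choosing at step $i$ the first extension $w$ with $\sum_a\xi^w(a,j_a)=x_i$. Condition on all patterns of length less than $i$, and suppose the earlier steps have succeeded. The $K$ extensions then have the required count independently, each with probability $P_i$. The construction therefore fails with probability at most

$$\sum_i(1-P_i)^K\le ke^{-N^2}.$$

When it succeeds, property (b) holds for these streams, because (13) gives

$$x_i\ge Nq_i-\sqrt{kN}\ge Np_i+N\psi(i\Delta)-\sqrt{kN}.$$

There are $S^N=e^{2N\log N}$ choices of streams. The probability that (a) or (b) fails is thus at most $e^{2kN-2N^2}+ke^{2N\log N-N^2}$, which is less than 1 for large $N$. ■
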